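# A Sharp Threshold for Square-Root Regret in Online Stacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items arrive one at a time and must be placed in stacks of capacity $h$, never above an item that leaves earlier. Olsen and Gross showed that, for $n$ i.i.d. storage intervals with a bounded density, a simple online algorithm uses $O(\sqrt n)$ more stacks than the offline optimum. We determine exactly when the order of this regret can be improved for uniformly random subintervals of $[0,1]$ of length at most $\ell<1/2$. For every fixed $h\ge2$ there is an explicit threshold $\ell_h$; for example, $\ell_5=2/5$. If $\ell<\ell_h$, every online algorithm has expected regret $\Omega(\sqrt n)$, even if it knows $n$ and $\ell$. If $\ell\ge\ell_h$, an algorithm with this knowledge has polynomially smaller regret. We also show that, when the bounded density is unknown, the competitive ratio $1+O(h/\sqrt n)$ has the optimal order for all $2\le h=o(\sqrt n)$.

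## 1 Introduction

Containers, steel plates and trains are often stored in locations that work as LIFO stacks. In *online stacking*, an item reveals its departure time $y$ when it arrives at time $x$. It must be placed at once, either in an empty stack or on top of an item that departs later. A stack holds at most $h$ items, and items are never moved. The cost is the largest number of stacks in use at the same time.

Let $\chi_h$ be the optimal offline cost and $\chi'_h$ the cost of an online algorithm. We call $\chi'_h-\chi_h$ the *regret*. Olsen and Gross [1] considered $n$ storage intervals drawn independently from a bounded density on $\{0\le x<y\le1\}$. Their Algorithm B has regret $O(\sqrt n)$ and competitive ratio $1+O(h/\sqrt n)$ with high probability. We ask whether any online algorithm can converge faster.

### 1.1 Contribution

Our main result concerns a family of distributions used in the experiments of [1].

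**Definition 1.** $U(\ell)$ is the uniform distribution on $\{(x,y):0\le x<y\le1,\ y-x\le\ell\}$.

**Theorem 1.** *Fix $h\ge2$ and $0<\ell<1/2$, draw the items from $U(\ell)$, and put*
$$\ell_h=\max\left\{\frac{2h-1}{5h-2},\ \frac{1+\sqrt{2h-1}}{4+2\sqrt{2h-1}}\right\}.$$

*(a) If $\ell<\ell_h$, there is an $\epsilon>0$ such that, for all large $n$, every online algorithm has regret at least $\epsilon\sqrt n$ with probability at least $\epsilon$. The algorithm may be randomized and may know $n$ and $\ell$.*

*(b) If $\ell\ge\ell_h$, a deterministic online algorithm that knows $n$ and $\ell$ has regret $O(n^{1/2-1/600})$, with high probability and in expectation.*

The first thresholds are $\ell_2=3/8$, $\ell_3=5/13$, $\ell_4\approx0.392$ and $\ell_5=2/5$. In particular, on the test distributions $U(0.1)$ and $U(0.3)$ of [1], the expected regret of Algorithm B is optimal up to a constant factor for every fixed $h\ge2$.

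Part (a) follows from a general criterion. Let $\mu$ be a distribution with bounded density $f$, and let $\lambda(t)=\mu(x\le t<y)$.

**Definition 2.** An interval $[a,b]$ with $a<b$ is a *plateau* if $\lambda$ attains its maximum at every point of $[a,b]$, and $f>0$ on $\{a<x<y<b,\ y-x<\ell_0\}$ for some $\ell_0>0$.

**Theorem 2.** *Fix $h\ge2$ and a distribution $\mu$ with a bounded density and a plateau $[a,b]$. Suppose that for some $s\le a<t<b$,*
$$\mu(a<x\le t<y<b)>\frac{\mu(x\le t,\ x\notin(s,a],\ y>b)}{h-1}+\mu(s<x\le a<y\le t).\tag{1}$$
*Then the conclusion of Theorem 1(a) holds, even for algorithms that know $n$ and $\mu$.*

For an unknown density, which is the setting of [1], the dependence on $h$ is also optimal.

**Theorem 3.** *There are an $\epsilon>0$ and a finite set of bounded densities with the following property. Let $2\le h=o(\sqrt n)$ and let $n$ be large. Every online algorithm that is not told the density satisfies, for at least one density in the set,*
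$$P\left(\chi'_h/\chi_h\ge1+\epsilon h/\sqrt n\right)\ge\epsilon .$$

The reason for the threshold is as follows. During a plateau almost all stacks must be full. An item below the top position should therefore leave just after the item above it. An online algorithm can arrange this only if arriving items have many unfilled stacks to choose from, and these stacks are wasteful too. The way out is to put the items that both arrive and leave during the plateau in the top positions of stacks whose other items outlast it. Enough such stacks can be built exactly when $\ell\ge\ell_h$.

### 1.2 Related Work

The closest work is [1], whose journal version is by Olsen, Andersen and Gross [2]. We know of no published lower bound on the regret in that model. Worst-case competitive ratios were studied by Demange, Di Stefano and Leroy-Beaulieu [3] and by Demange and Olsen [4]. Olsen has treated instances with few loading points [5] and the number of conflicts for random intervals [6]. Shor [7] proved average-case lower bounds in a similar spirit for online bin packing.

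We take Algorithm B and its analysis by chains from [1]. The trade-off between idle supply and match distance, which underlies Lemma 5, is familiar from dynamic spatial matching; see Kanoria [8]. Changing the measure by $O(n^{-1/2})$ and rounding a fluid solution with some slack are standard techniques.

### 1.3 Outline of the Paper

Section 2 collects terminology and basic estimates. Section 3 proves the lower bounds. Section 4 presents the algorithm for Theorem 1(b), and Section 5 analyzes it.

## 2 Preliminaries

An event holds *whp* if its probability tends to 1. It holds *with overwhelming probability* (*wop*) if its probability is $1-O(n^{-C})$ for every $C$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

### 2.1 Load and Excess

The *level* of an item is its position in its stack, counted from 1 at the bottom. The items placed directly on it are its *children*, and it is their *parent*.

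Let $g(t)$ be the number of items present at time $t$, called the *load*, and let $\omega'=\max_t g(t)$. Clearly $\chi_h\ge\omega'/h$. If a solution has $S(t)$ nonempty stacks at time $t$, its cost is $\max_tS(t)$. Its *excess* is
$$w(t)=S(t)-g(t)/h .$$
A stack of height $j\ge1$ contributes $1-j/h$ to the excess.

### 2.2 Chains and Fluctuations

A *chain* is a set of nested intervals. Let $c(\mathcal J)$ be the least number of chains that partition a set $\mathcal J$ of items. It equals the length of the longest sequence in $\mathcal J$ that increases in both coordinates, and Patience Sorting finds an optimal partition online [1, 9]. Algorithm B cuts each of these chains, from the bottom, into blocks of $h$ items and uses one stack per block.

**Lemma 1** (cf. [1])**.** *A chain stacked in this way contributes at most 1 to $w(t)$. It contributes nothing if the number of its items present is a multiple of $h$. Thus Algorithm B, run on $\mathcal J$, has $w(t)\le c(\mathcal J)$.*

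*Proof.* The items present form an initial segment of the chain. ∎

**Lemma 2.** *Suppose $f\le B$, and let $\mathcal J$ consist of the items with $x\in E$ and $y\in F$, for measurable sets $E,F$. Then $c(\mathcal J)\le3\sqrt{Bn|E||F|}+\log^2n$ wop.*

*Proof.* This is the usual first moment bound. The expected number of increasing sequences of length $j$ is at most $(Bn|E||F|)^j/(j!)^2$. For $j$ above the stated bound, this is at most $(\mathrm e^2/9)^j$. ∎

We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [10]. For $m$ i.i.d. real variables, the probability that the number of them below some point differs from its mean by more than $z$ is at most $2\exp(-2z^2/m)$.

**Lemma 3.** *Suppose $f\le B$ and let $G(t)=g(t)-n\lambda(t)$. For every interval $J\subseteq[0,1]$,*
$$E\sup_{t,t'\in J}|G(t)-G(t')|=O\big(\sqrt{Bn|J|}\big),$$
*with an absolute implied constant.*

*Proof.* The load is the number of arrivals minus the number of departures. The number of arrivals in $J$ has mean and variance at most $Bn|J|$. Condition on this number and apply the DKW inequality. Do the same for the departures. ∎

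### 2.3 Rescaling $U(\ell)$

For $\ell<1/2$, the distribution $U(\ell)$ has the plateau $[\ell,1-\ell]$. In the proof of Theorem 1 we rescale time so that the plateau becomes $[0,1]$. The items are then uniform on
$$\{-D\le x<y\le1+D,\ y-x\le D\},\qquad D=\frac{\ell}{1-2\ell},$$
with $N=\Theta(n)$ expected items per unit area. At distance $z\le D$ from the plateau, the expected load is $N(D^2-z^2)/2$. Put
$$k=h-1,\qquad q=\sqrt{2k+1},\qquad p=\max\left\{\frac kh,\ \frac k{q+1}\right\}.$$
Since $k/(q+1)=(q-1)/2$, we have $\ell\ge\ell_h$ if and only if $D\ge1+p$.

## 3 The Lower Bound

A large online excess does not by itself give a large regret, because the optimum might need the same excess. We first show that an offline solution can remove most of its excess within any one short window. We then place the peak load in a window where the online algorithm is already committed to a large excess.

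**Lemma 4.** *Let $h=o(\sqrt n)$ and let the density be at most $2B$. Fix intervals $J_1\subset J_2$ with $|J_2|=5\tau$. Suppose that an item contains $J_1$ and lies in $J_2$ with probability bounded away from zero. Then whp*
$$\chi_h\le\max\left\{\max_{t\in J_1}\frac{g(t)}h+C_0\sqrt{\tau n},\ \ \max_{t\notin J_1}\frac{g(t)}h+C_0\sqrt n\right\},$$
*where $C_0$ depends only on $B$.*

*Proof.* By Lemma 2, whp the whole instance can be partitioned into $c=O(\sqrt n)$ chains. Also whp, at least $2hc$ items contain $J_1$ and lie in $J_2$. These items form at most $c$ chains, so they include $c$ disjoint chains of size $h$.

Partition the items containing $J_2$ into at most $c$ chains. Extend each to a size divisible by $h$, using part of one of the chains just found. The extended chains contribute no excess during $J_1$.

Run Algorithm B on the remaining items with an endpoint in $J_2$. By Lemma 2, their excess is $O(\sqrt{\tau n})$. Run it separately on the items disjoint from $J_2$, which contribute nothing during $J_1$. The total excess never exceeds $3c$. ∎

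Now fix a density $f\le B$ with a plateau $[a,b]$, and let $h=o(\sqrt n)$. Choose an integer $h'\ge1$ with $1-h'/h\ge\sigma$, where $\sigma>0$ is a constant. We use three terms.

- An item is *low* if its level is at most $h'$.
- A stack is *open* if its height is between 1 and $h'$. It then contributes at least $\sigma$ to the excess.
- A low item is *exposed* if it departs in $(a,b)$ and its last child, if it has one, arrives after $a$.

The next two lemmas assume the following property, which we verify afterwards.

**(H)** There is a $\kappa>0$ such that, for each constant $C$, whp every solution with $w(a)\le C\sqrt n$ has at least $3\kappa n$ exposed items.

Let $\gamma=\epsilon_1/\sqrt n$, with the constant $\epsilon_1$ chosen below. A low item departing at time $y\in(a,b)$ is *loose* if none of its children departs in $(y-\gamma,y)$.

**Lemma 5.** *There is an $\epsilon_1>0$ such that the following holds for large $n$. If an online algorithm has regret below $\sqrt n$ with probability at least $3/4$, then its expected number of loose items is at least $\kappa n$.*

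*Proof.* By Lemmas 1–3, with probability at least $0.9$ we have $\chi_h\le g(t)/h+O(\sqrt n)$ for all $t\in[a,b]$. Hence there is a constant $C_1$, depending only on $B$, such that with probability at least $0.65$,
$$w(t)\le C_1\sqrt n\quad\text{for all }t\in[a,b].\tag{2}$$

Call an item $(x,y)$ *lucky* if, just before it arrives, at most $C_1\sqrt n/\sigma$ stacks are open and the top item of one of them departs in $(y,y+\gamma)$. Fix one item, and condition on the other items and on the random bits of the algorithm. For each value of $x$, the configuration just before time $x$ does not depend on $y$. The values of $y$ that make the item lucky therefore have measure at most $C_1\epsilon_1/\sigma$.

Take $\epsilon_1=\sigma\kappa/(10BC_1)$. Each item is then lucky with probability at most $\kappa/10$. So with probability at least $0.9$, at most $\kappa n$ items are lucky.

Under (2), the last child of an exposed item that is not loose is lucky. Different items have different last children. By (H), there are at least $2\kappa n$ loose items with probability at least $1/2$. ∎

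**Lemma 6.** *There are constants $\epsilon_2,K,\zeta_0>0$ and a finite set $\Phi$ of functions, each satisfying $\int\phi f=0$ and $|\zeta_0\phi|\le1$, such that the following holds for large $n$. For every algorithm as in Lemma 5, there is a $\phi\in\Phi$ such that, whenever $Kh/\sqrt n\le\zeta\le\zeta_0$, its regret under the density $(1+\zeta\phi)f$ is at least $\epsilon_2\sqrt n$ with probability at least $\epsilon_2$.*

*Proof.* **Constants.** Put $\pi=\kappa/(10B)$ and $\epsilon_3=\sigma\epsilon_1\kappa/8$. By Lemma 3 and Markov's inequality, there is a $C_2$ with the following property. For every density at most $2B$ and every interval $J$, the oscillation of $G$ on $J$ is at most $C_2\sqrt{n|J|/3}$ with probability at least $1-\pi/4$. Let $K=C_0+C_2$.

Divide $[a,b]$ into windows of a common constant length $\tau$, chosen so that
$$5\tau<\ell_0,\qquad \tau\le\frac{\kappa}{80B},\qquad K\sqrt\tau\le\frac{\epsilon_3}2 .$$
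Discard the first two and the last two windows. For each remaining window $J_0=[u,u+\tau]$, define
$$J_1=[u-\tau,u+2\tau],\qquad J_2=[u-2\tau,u+3\tau],$$
$$Q=(u-\tau,u)\times(u+\tau,u+2\tau),\qquad Q'=\{x>u+2\tau\},\qquad \phi=\frac{\mathbf 1_Q}{\mu(Q)}-\frac{\mathbf 1_{Q'}}{\mu(Q')} .$$
Both denominators are positive by Definition 2. These functions form $\Phi$, and $\zeta_0$ is the smallest denominator that occurs.

**Choosing the window.** Under $f$, the expected number of items that depart in a discarded window or have length at most $2\tau$ is at most $6B\tau n\le\kappa n/2$. There are at most $1/\tau$ windows. By Lemma 5, some remaining window $J_0$ has in expectation at least $\kappa\tau n/2$ loose items that depart in $J_0$ and arrive before $u-\tau$. Fix this window.

Let $Z$ count the low items $(x,y)$ with $x<u-\tau$ and $y\in J_0$ that have no child arriving before $u-\tau$ and departing in $(y-\gamma,y)$. Then $EZ\ge\kappa\tau n/2$. Also $Z\le2B\tau n$ wop, since $Z$ is at most the number of departures in $J_0$. It follows that
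$$P(Z\ge\kappa\tau n/4)\ge\pi .\tag{3}$$
The variable $Z$ depends only on the random bits and the items arriving before $u-\tau$. Their law is the same under $(1+\zeta\phi)f$, so (3) also holds for that density. We use that density from now on.

**The online cost.** If an item counted by $Z$ is not loose, it has a child that lies in $J_1$. Whp, the number of items that lie in $J_1$, plus the number that depart in $[u,u+\gamma]$, is at most $10B\tau^2n\le\kappa\tau n/8$. On the event in (3), this leaves at least $\kappa\tau n/8$ items, each of which is the top of an open stack throughout an interval $(y-\gamma,y)\subset J_0$. Hence
$$\int_{J_0}w(t)\,dt\ge\sigma\gamma\kappa\tau n/8=\tau\epsilon_3\sqrt n .$$
So there is a $t_1\in J_0$ with
$$\chi'_h\ge g(t_1)/h+\epsilon_3\sqrt n .\tag{4}$$

**The offline cost.** Let $\lambda^*$ be the maximum of $\lambda$ for $f$. The new expected load equals $n\lambda^*+\zeta n$ on $J_0$. It is at most this on $J_1$, and at most $n\lambda^*$ elsewhere. Thus, with probability at least $1-\pi/2$,
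$$g(t)\le g(t_1)+C_2\sqrt{\tau n}\qquad(t\in J_1),$$
$$g(t)\le g(t_1)-\zeta n+C_2\sqrt n\le g(t_1)-C_0h\sqrt n\qquad(t\notin J_1).$$
The probability that an item contains $J_1$ and lies in $J_2$ is positive and does not depend on $\zeta$. Lemma 4 therefore gives
$$\chi_h\le g(t_1)/h+K\sqrt{\tau n}\le g(t_1)/h+\epsilon_3\sqrt n/2 .$$
Together with (4), the regret is at least $\epsilon_3\sqrt n/2$ with probability at least $\pi/2-o(1)$. ∎

*Proof (Theorem 2).* Take $h'=h-1$ and $\sigma=1/h$, and let $7\kappa$ be the difference between the two sides of (1). To verify (H), consider an item $I$ with $a<x\le t<y<b$. There are four cases.

1. The level of $I$ is below $h$. Then $I$ is exposed.
2. Its level is $h$ and its parent departs before $b$. Then the parent is exposed.
3. Its level is $h$, the $h-1$ items below it depart after $b$, and none of them arrived in $(s,a]$.
4. Its level is $h$, the items below it depart after $b$, and one of them arrived in $(s,a]$.

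Different items $I$ of level $h$ are in different stacks, because they are all present at time $t$. In case 3, the $h-1$ lower items belong to the first event on the right of (1).

In case 4, the stack was nonempty at time $a$. At most $h\,w(a)=O(\sqrt n)$ such stacks were not full at that time. In a full one, the top item arrived in $(s,a]$ and left before $I$ arrived. That item belongs to the second event on the right of (1).

By the law of large numbers, whp at least $6\kappa n$ items fall under cases 1 and 2. An exposed item is obtained at most twice in this way, so (H) holds.

If the algorithm has regret at least $\sqrt n$ with probability above $1/4$, we are done. Otherwise apply Lemma 6 with $\zeta=Kh/\sqrt n$. Let $\mathcal E$ be the event that the regret is at least $\epsilon_2\sqrt n$, and let $P_\zeta$ be the perturbed law. The likelihood ratio has second moment $(1+\zeta^2\int\phi^2f)^n$, so the Cauchy–Schwarz inequality gives
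$$\epsilon_2^2\le P_\zeta(\mathcal E)^2\le P(\mathcal E)\exp\left(K^2h^2/\zeta_0^2\right).$$
As $h$ is fixed, $P(\mathcal E)$ is bounded away from zero. ∎

*Proof (Theorem 1(a)).* We check (1) in the coordinates of Section 2.3, measuring events by area. If $D<1$, take $s=0$ and $0<t<1-D$. The right side is zero and the left side is positive.

Otherwise write $D=1+p'$ with $0\le p'<p$. The left side is $t(1-t)$.

If $p'<k/(q+1)$, take $s=0$ and $t=(k-p')/q^2$. The right side is $(p'+t)^2/(2k)$, and
$$t(1-t)-\frac{(p'+t)^2}{2k}=\frac1{2k}\left(\frac{(k-p')^2}{q^2}-p'^2\right)>0 .$$

If $p'<k/h$, take $s=-p'$. The right side is
$$\frac{p't+t^2/2}{k}+p't=\frac{hp'}k\,t+O(t^2),$$
so (1) holds for small $t$. ∎

*Proof (Theorem 3).* Let $f$ be the density of $U(1/4)$, with plateau $[1/4,3/4]$. Take $h'=\lceil h/2\rceil$ and $\sigma=1/3$. Whp $\Omega(n)$ items are present at time $1/2$, and all of them lie inside the plateau. In every solution at least half of them are low, and hence exposed. Thus (H) holds, and all constants in Lemmas 5 and 6 are absolute.

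The required set consists of $f$ and the densities $(1+\zeta_0\phi)f$ for $\phi\in\Phi$. An algorithm either has regret at least $\sqrt n$ with probability above $1/4$ under $f$, or is covered by Lemma 6 with $\zeta=\zeta_0$. Finally, $\chi_h\le n/h+O(\sqrt n)\le2n/h$ whp. ∎

## 4 The Algorithm

From now on, $h$ is fixed, we use the coordinates of Section 2.3, and $D\ge1+p$.

An item is *inner* if it lies in $[0,1]$. Almost every inner item will be a *guest* in the top position of a *carrier*, which is a stack whose lower $k$ items outlast the plateau. Old carriers are built before time 0, with a top item that leaves when the position is needed. New carriers are built during the plateau. When a top position is no longer needed, it receives a *closer*, which is an item that leaves just before the lower $k$ items.

### 4.1 A Fluid Plan

In the next lemma, $1+r$ is the time at which a carrier is emptied. The density $\theta(t,\cdot)$ distributes the inner items arriving at time $t$ among the carriers. The measure $\nu$ describes old carriers that are built at time $-s$ and become available at time $t$. New carriers are built at rate $d_+$, and closers are placed at rate $d_-$. Let $\rho=p+1/2\ge1$.

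**Lemma 7.** *There are bounded functions $\theta\ge0$, $\alpha\ge0$ and $d$ on $[0,1]\times[0,\rho]$, and a finite measure $\nu$ on $\{(s,t,r):s,r\ge0,\ s+r\le p,\ 0\le t\le1\}$, with the following properties.*

- **(P1)** $\int\theta(t,r)\,dr=1$.
- **(P2)** $(1-t)\int_0^t\theta(z,r)\,dz=\int_0^t(\alpha+d)(z,r)\,dz$.
- **(P3)** *The $(t,r)$-marginal of $\nu$ has density $\alpha$. The $(s,r)$-marginal has density at most $1/k$, and the $(s,t)$-marginal has density at most 1.*
- **(P4)** *We have $-1\le d\le1/k$, with $d=0$ for $r>p+t$ and $d\ge0$ for $t<1/2$. On $[1/2,1]\times[0,\rho]$, the function $d$ is Lipschitz.*

Property (P2) equates the demand for top positions with their supply. Properties (P3) and (P4) ensure that the plan asks for no more items than arrive.

*Proof.* **The first half.** Put $t_0=(k-p)/q^2\in(0,1/2)$ and $\xi=(qt_0/p)^2$. Let $\nu$ be uniform on the triangle with vertices $(p,0,0)$, $(0,t_0,0)$ and $(0,0,p)$, with total mass $q^2t_0^2/(2k)$.

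The two-dimensional marginals of $\nu$ are uniform on triangles. The $(s,r)$-density is $\xi/k$, and $\xi\le1$ because $p\ge k/(q+1)$. The $(s,t)$-density is $(k-p)/(kp)$, which is at most 1 because $p\ge k/h$. This proves (P3). Moreover,
$$\int\alpha\,dr=\frac{q^2(t_0-t)_+}k,\qquad\int\alpha\,dt=\frac{\xi(p-r)_+}k .$$

For $t<1/2$, let $d=1/k$ if $q^2(t-t_0)\le r\le p+t$, and let $d=0$ otherwise. Then
$$\int(\alpha+d)\,dr=\frac{p+t-q^2(t-t_0)}k=1-2t .$$
In this range define
$$\theta(t,r)=\frac{\partial}{\partial t}\left[\frac1{1-t}\int_0^t(\alpha+d)(z,r)\,dz\right].$$
This function is bounded and nonnegative, and it satisfies (P1) and (P2).

**The second half.** The function
$$\beta(r)=4\int_0^{1/2}(\alpha+d)\,dt=\frac4k\left(t_0+\frac r{q^2}-(r-p)_++\xi(p-r)_+\right)$$
is a probability density on $[0,\rho]$. It is concave since $\xi\le1$, it is linear on each side of $p$, and it vanishes at $\rho$. It is therefore a convex combination of the two triangular densities on $[0,\rho]$ with peaks at $0$ and at $p$. In particular, $\beta\le2/\rho\le2$.

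Let $\psi=\min\{\beta+2/k,\ 2-\beta\}\ge0$. We claim that $\int_0^\rho\psi\ge1$.

If $\rho\ge2$, then $\beta\le1$, so $\psi\ge\beta$ and the claim holds. Otherwise $k\le7$. With $v=1-1/k$ we have $\psi=2-\beta-2(v-\beta)_+$. For each of the two triangular densities, the integral of $(v-\cdot)_+$ is $\rho^2v^2/4$. By convexity,
$$\int_0^\rho\psi\ge2\rho-1-\rho^2v^2/2 .$$
The right side is at least 1 exactly when $v^2+(2/\rho-1)^2\le1$. This holds in each remaining case:

- for $k=1$, we have $v=0$ and $\rho=1$;
- for $k=2,3$, we have $v\le2/3$ and $7/6\le\rho<2$;
- for $4\le k\le7$, we have $v\le6/7$ and $3/2\le\rho<2$.

This proves the claim. Put $\bar\psi=\psi/\int\psi\le\psi$, and for $t\ge1/2$ define
$$\theta(t,r)=\bar\psi(r),\qquad d(t,r)=-\beta(r)/2+(3/2-2t)\bar\psi(r).$$
In this range $\alpha=0$. The left side of (P2) is $(1-t)\big(\beta/2+(t-1/2)\bar\psi\big)$, and its derivative is $d$. So (P1) and (P2) hold. Finally, $d$ is Lipschitz and
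$$-1\le-\frac{\beta+\bar\psi}2\le d\le\frac{\bar\psi-\beta}2\le\frac1k .\qquad∎$$

### 4.2 Rounding the Plan

Let $\eta=1/(2\lceil n^{1/300}\rceil)$ and $\delta=\eta^3=\Theta(n^{-0.01})$. We assume that $n$ is large.

**Slack.** Apply the map $z\mapsto2\eta+(1-12\eta)z$ to the coordinates $s$ and $r$. Push forward $\nu$ and the measures with densities $\theta,\alpha,d$, and multiply them all by $1-30\eta$. We keep the same names and extend the functions by zero.

Property (P2) still holds, and now $\int\theta\,dr=1-30\eta$. The density bounds in (P3) and (P4) improve by a factor $1-6\eta$. Since $p\ge1/2$, the supports satisfy
$$s,r\ge2\eta,\qquad s+r\le p-2\eta\ \text{ for }\nu,\qquad r\le p+t-2\eta\ \text{ for }d.\tag{5}$$

**Cells.** Divide time into *periods*, of length $\delta^{60}$ inside $[0,1]$ and of length $\delta$ outside. Also divide $[0,1]$ into *rows* of length $\delta^{30}$.

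The *cell* of an inner item is its arrival period times its departure row. The cell of any other item is its arrival period times its departure period. The $i$-th *shift* of a cell of the second kind has its arrival period $i$ periods later and its departure period $i$ periods earlier. Items taken from successive shifts form a chain.

A *class* is a period $H$ after time 1. We write $\int_H$ for integration over the $r$ with $1+r\in H$. The plan uses $O(1/\delta)$ classes.

**Reservations.** To *schedule* objects according to a measure $m$ on $[0,1]$ means to assign $\lfloor Nm([0,t])\rfloor$ objects in total to the periods before $t$, for every period boundary $t$. Each period then receives its share up to an error of 1. For each class $H$, the algorithm makes the following reservations in advance.

1. *Old carriers.* For each period $A$ before time 0, schedule carriers according to the $t$-marginal of $\nu$ restricted to $-s\in A$ and $1+r\in H$. A carrier assigned to period $T$ reserves one item in each of the shifts $0,\dots,k-1$ of $A\times H$. It reserves its top item in $A'\times T$, where $A'$ is the $k$-th period after $A$. Its top position is *released* when $T$ ends.
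2. *New carriers.* Schedule these with density $\int_Hd_+$. A carrier assigned to $T$ reserves one item in each of the shifts $0,\dots,k-1$ of $T\times H$. Its top position is released when these items have arrived.
3. *Closers.* Schedule these with density $\int_Hd_-$. A closer assigned to $T$ reserves an item in the $k$-th shift of $T\times H$.
4. *Guests.* For each row $Y$, schedule guests with density $|Y|\int_H\theta$ in the periods preceding $Y$. A guest assigned to $T$ reserves an item in $T\times Y$.

New carriers and closers assigned to the last $k$ periods of $[0,1]$ are omitted.

> **Algorithm C.** Apply the first rule that fits the arriving item.
>
> **Rule 1.** If its cell has unserved reservations, it serves the first one, in a fixed order. A guest or closer of class $H$ takes any vacant released top position of class $H$. If there is none, it *overflows* to a stack of its own. Any other reserved item joins the carrier or chain that reserved it.
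>
> **Rule 2.** If both its endpoints lie in one row, give it a stack of its own.
>
> **Rule 3.** If it is inner, or has an endpoint within $\eta$ of 0 or 1, pass it to a first copy of Algorithm B.
>
> **Rule 4.** If it is disjoint from $[0,1]$, pass it to a second copy of Algorithm B.
>
> **Rule 5.** Otherwise pass it to a copy of Algorithm B belonging to its cell. When the arrival period of that cell ends, *pad* each of its chains: if $i\le k$ more items would make the size a multiple of $h$, reserve one item in each of the shifts $1,\dots,i$.

Every placement is legal, even if some reservations remain unserved. The items reserved by a carrier or chain come from successive shifts, except that the top item of an old carrier leaves earlier still. A guest leaves before time 1. A closer leaves in an earlier period than the lower items of every carrier of its class.

## 5 Probabilistic Analysis

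There are polynomially many cells, so estimates that hold wop can be applied to all of them at once.

**Lemma 8.** *Wop, all reservations are served, and every inner item handled by Rule 3 arrives in the last $32\eta$ fraction of its period.*

*Proof.* Every cell with a reservation lies in the support of the distribution. For guests this follows from $D\ge1$. For carriers and closers it follows from (5) and $D\ge1+p$. For padding, every interval in the shifted cell is a subinterval of an actual item.

Let $M$ be the expected number of items in such a cell. Then $M=\Theta(n^{0.1})$ for inner cells and $M=\Omega(n^{0.39})$ for the others. By Chernoff's bound, the cell contains at least $(1-\eta)M$ items wop.

Consider a cell that is not inner. No shift that we use moves a period across 0 or 1, so shifts preserve areas. By (P3), old carriers make at most $(1-6\eta)M+O(1/\delta)$ reservations in the cell. They use only cells with arrivals before time 0.

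In a cell with arrivals after time 0, new carriers and closers each make at most $(1-6\eta)M+k$ reservations, by (P4). Suppose both kinds occur. The source cell of the closers has the earliest arrival period, so all source cells lie in $t\ge1/2$. The function $d$ takes both signs on these cells, which have total diameter $O(\delta)$. By the Lipschitz property, there are then only $O(\delta M)$ reservations of the two kinds.

Padding adds $O(\sqrt M)$ reservations wop, by Lemma 2, and these are made before any item of the cell arrives. The total is below $(1-\eta)M$.

An inner cell $T\times Y$ with $T$ preceding $Y$ has $(1-30\eta)M\pm O(1/\delta)$ reservations, and $1/\delta=o(\eta M)$. So these are all served as well. Wop, at most $(1-31\eta)M$ items of the cell arrive in the first $1-32\eta$ fraction of $T$, and each of them finds a reservation. ∎

**Lemma 9.** *Wop, for every class and every $t\in[0,1]$, there are $O(n^{0.4})$ vacant released top positions and $O(n^{0.4})$ overflow items present.*

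*Proof.* Fix a class $H$, and assume that all reservations are served. Note that $N\delta^{60}=\Theta(n^{0.4})$. The number of positions released by time $t$ is
$$R(t)=N\int_0^t\!\!\int_H(\alpha+d_+)+O(n^{0.4}).$$
Similarly, the number of closers present is $N\int_0^t\int_Hd_-+O(n^{0.4})$.

To count the guests, put $\Gamma(t)=\int_0^t\int_H\theta$ and let $Y$ be the row containing $t$. For each later row, $N\delta^{30}\Gamma(t)+O(N\delta^{90})$ guests have arrived, and they are all still present.

The row $Y$ itself has $N\delta^{30}\Gamma(t)+O(N\delta^{60})=O(n^{0.7})$ guests, all of which have arrived. Which items become guests depends only on the arrival times and the cells. Given these, the departure times of the guests of $Y$ are independent and uniform on $Y$. By the DKW inequality, wop the number still present stays within $n^{0.4}$ of its conditional mean throughout $Y$.

Summing over the rows, the number of guests present is $N(1-t)\Gamma(t)+O(n^{0.4})$. Let $V(t)$ be the number of guests and closers present. By (P2), we have $|R(t)-V(t)|\le\Delta$ for all $t\in[0,1]$, where $\Delta=O(n^{0.4})$.

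Just after an overflow, every released position is occupied, so $V-R\le\Delta$ overflow items are present. This number increases at no other time. It follows that at most $2\Delta$ positions are ever vacant. ∎

*Proof (Theorem 1(b)).* Let $J=[-\eta/2,1+\eta/2]$. We show that wop
$$w(t)=O(\sqrt{\eta n})\ \text{ for }t\in J,\qquad w(t)=O(\delta n)\ \text{ for all }t.\tag{6}$$

Rule 2 contributes $O(n\delta^{60})=O(n^{0.4})$ at any time. By Lemma 8, every item handled by Rule 3 has an endpoint in a fixed set of measure $O(\eta)$. Lemmas 1 and 2 bound the contribution of these items by $O(\sqrt{\eta n})$. Rule 4 contributes nothing during $J$ and $O(\sqrt n)$ at other times.

By Lemma 9, vacant released positions and overflow items contribute $O(n^{0.4}/\delta)=O(n^{0.41})$ during $[0,1]$. The same bound covers overflow items and carriers without a closer after time 1.

Any other contribution at time $t$ comes from a padded chain or a carrier that is being filled or emptied, or from an old carrier awaiting release after its top item has left. In each case, $t$ lies in a run of at most $h$ consecutive periods that contains an endpoint of one of its items. By (5) and Rule 3, such a run lies either inside $[0,1]$ or outside $J$.

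Wop, each period inside $[0,1]$ contains $O(n^{0.4})$ endpoints, and each other period contains $O(\delta n)$. These contributions are therefore $O(n^{0.4})$ during $J$ and $O(\delta n)$ at other times. This proves (6).

Outside $J$, the expected load is at least $N\eta^2/8$ below its value on the plateau. By the DKW inequality, the load stays within $n^{0.6}$ of its mean wop. Since $\delta=o(\eta^2)$, (6) gives $S(t)\le\omega'/h$ for $t\notin J$. Hence wop
$$\chi'_h\le\frac{\omega'}h+O(\sqrt{\eta n})\le\chi_h+O(n^{1/2-1/600}).$$
The regret never exceeds $n$, so the same bound holds in expectation. ∎

## Conclusion

The convergence rate of Algorithm B cannot be improved in general, either in $n$ or in $h$. For fixed capacity and intervals from $U(\ell)$ with $\ell<1/2$, an algorithm that knows $n$ and $\ell$ can improve the order of the regret exactly when $\ell\ge\ell_h$.

These results are asymptotic. The constants in the lower bounds are small, and Algorithm C is not intended for instances of practical size. We have not optimized the exponent $1/600$, and the true order of the regret for $\ell\ge\ell_h$ is not determined here.
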